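# Constant-competitive Ski Rental with Arbitrary Bundles: A Dichotomy Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ski rental with many items and an arbitrary *menu* of bundles that may overlap. This model contains the two-level ski-rental problem and online weighted set cover. The two-level menu has a competitive ratio of at most 3, whatever the prices and the number of items. We determine all classes of menus whose competitive ratio, in the worst case over prices, is bounded by a constant. They are exactly the classes that exclude two combinatorial patterns, deep *forks* and deep *hierarchies*.

We first design a deterministic algorithm whose ratio depends only on the sizes of the excluded patterns. We then show that either pattern defeats even fractional algorithms. Consequently, if a menu admits an $r$-competitive fractional or randomized algorithm for every price vector, it admits a deterministic $2^{2^{O(r^4)}}$-competitive algorithm for every price vector, however many items and bundles it has. Finally, the same patterns decide when demand predictions can be used with bounded robustness. We place no restriction on running time.

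## 1 Introduction

A customer with uncertain future needs must often choose between paying per use and paying once. The *ski-rental* problem models this choice for one item. Vendors, however, sell many items and package them. Wu et al. (2021) therefore introduced the *two-level ski-rental* problem, in which one can rent, buy a single item, or buy a combo of all items. Zhang et al. (2024) gave a deterministic algorithm with competitive ratio (CR) below 3 that allows multi-unit demands, and they augmented it with predictions of the total demand. The bound of 3 holds for every number of items and all prices.

Real menus are rarely so simple. A media company sells packages by genre, by language, and by age group. A cloud vendor sells commitments by region and by instance family. Such bundles overlap, and one item can belong to very many of them. General results on online set cover apply here, but their ratios grow with the size of the instance or with the number of bundles per item. This leads to our question:

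> *Which menus, like the two-level one, have a constant CR under all prices?*

Counting bundles per item does not answer it, since a chain of nested bundles of any length is handled by doubling. Nor does counting nested levels. No line of a finite plane contains another, yet we will see that menus of lines have unbounded CR.

We show that there are exactly two sources of difficulty. In a *fork*, the user must repeatedly guess which of many bundles will contain the coming demands. In a *hierarchy*, many layers of bundles each partition the same items, and every bundle is cut into small pieces by each lower layer. The layers need not be nested. Our contributions are as follows.

*First*, we design a deterministic algorithm for every menu that excludes a fork and a hierarchy of given sizes. Its CR depends on those sizes alone (Theorem 3.1).

*Second*, we prove that both exclusions are necessary, even for fractional algorithms (Theorem 4.1). Hence deterministic, randomized, and fractional algorithms have bounded CR on the same classes of menus, where the CR is always the worst case over prices (Theorem 4.2). The same holds when renting is forbidden, that is, for online weighted set cover. It also follows that merging two menus of bounded CR gives a menu of bounded CR (Corollary 4.3).

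*Finally*, we deduce that these are exactly the classes on which demand predictions can be used with consistency close to 1 and bounded robustness (Theorem 5.1).

**Related Work.** The optimal ratios for one item are $2$ and, with randomization, $e/(e-1)$ (Karlin et al. 1988, 1994). Zhang and Conitzer (2020) extend these ratios to certain combinatorial prices when a purchase can be upgraded by paying the difference. Our model, like the two-level one, gives no such credit. For parking permits with $d$ types, Meyerson (2005) proves deterministic ratio $\Theta(d)$ and randomized ratio $\Theta(\log d)$. Coester and Turoczy (2026) sharpen these to $d$ and $\ln d+\ln\ln d+O(1)$.

For online set cover with $m$ sets and $n$ elements, Alon et al. (2009) obtain a deterministic ratio of $O(\log m\log n)$, in which the factor $\log n$ comes from rounding a fractional solution. Fractional algorithms achieve $O(\log d)$ when each element lies in at most $d$ sets (Buchbinder and Naor 2009). Bhore, Gupta, and Kumar (2026) improve the general bound for structured set systems, with ratios that still grow with the instance.

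The closest earlier result is due to Even and Smorodinsky (2014), who treat the CR as a property of the set system. They determine the deterministic CR of *unweighted* online hitting set, within an additive 1, when the union of two intersecting ranges is always a range. Our bounds are much coarser, but they cover all set systems, arbitrary prices, and randomization. We know of no earlier characterization in this generality.

Several of our tools have precedents. Our rank is modeled on the mistake-bound dimension of Littlestone (1988) and on the local ranks of model theory (Shelah 1990). Hanneke, Livni, and Moran (2021) combine such ranks with minimax and sampling in online learning. The fork lower bound is the familiar binary-search adversary, and the random traversal in our hierarchy lower bound follows the idea of Meyerson (2005).

## 2 System Model and Problem Formulation

**System Model.** There are $K$ items and a *menu* $\mathcal M$, which is a family of sets of items called *bundles*. Bundle $S$ has price $C_S>0$. The user knows the menu and the prices. In time-slot $t=1,\dots,T$, with $T$ unknown, a demand $(i(t),a(t))$ arrives for item $i(t)$ with amount $a(t)>0$. The user may then buy any bundles and keeps them forever. If no owned bundle contains $i(t)$, the user pays the rent $a(t)$.

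The two-level problem is the menu consisting of the singletons and the set of all items. We allow $a(t)=\infty$ when $i(t)$ lies in some bundle. If all amounts are infinite, the problem is online weighted set cover.

**Problem Formulation.** Let $x_S(t)\in\{0,1\}$ indicate that $S$ is owned in time-slot $t$. It is nondecreasing in $t$, with $x_S(0)=0$. The cost of algorithm $\pi$ on a demand sequence $\mathbf D$ is

$$\mathcal C(\mathbf D,\pi)=\sum_{S}C_S\,x_S(T)+\sum_{t=1}^T a(t)\Big(1-\sum_{S\ni i(t)}x_S(t)\Big)^+,\tag{1}$$

where $\infty\cdot0=0$. Let $\mathit{OPT}(\mathbf D)$ be the offline minimum. A *fractional* algorithm may use any nondecreasing $x_S(t)\ge0$.

**Competitive Ratio.** An algorithm is $c$-competitive if its expected cost is at most $c\cdot\mathit{OPT}(\mathbf D)$ for every fixed $\mathbf D$. Let $\mathrm{CR}_{\rm det}(\mathcal M)$ be the supremum, over all price vectors, of the best ratio of a deterministic algorithm. Define $\mathrm{CR}_{\rm rand}$ and $\mathrm{CR}_{\rm frac}$ likewise. Replacing each $x_S(t)$ by its expectation does not increase the expected cost, so

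$$1\le \mathrm{CR}_{\rm frac}(\mathcal M)\le\mathrm{CR}_{\rm rand}(\mathcal M)\le\mathrm{CR}_{\rm det}(\mathcal M).$$

**Forks and Hierarchies.** Neither pattern involves prices.

**Definition 2.1.** A *fork of depth $h\ge1$* consists of items $u_\sigma$, one for each nonempty binary string $\sigma$ of length at most $h$, and bundles $S_\omega\in\mathcal M$, one for each $\omega\in\{0,1\}^h$, such that $u_\sigma\in S_\omega$ if and only if $\sigma$ is a prefix of $\omega$.

**Definition 2.2.** For integers $\ell,s\ge2$, an *$(\ell,s)$-hierarchy* consists of a nonempty set $E$ of items with positive weights $w$, and layers $\mathcal H_1,\dots,\mathcal H_\ell\subseteq\mathcal M$. Writing $w(S)$ for the weight of $S\cap E$, we require that

1. every item of $E$ lies in exactly one bundle of each layer;
2. $w(S\cap S')\le w(S)/s$ whenever $S\in\mathcal H_k$, $S'\in\mathcal H_j$, and $j<k$.

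**Remark 2.1.** Neither pattern implies the other. A laminar menu has no fork of depth 2, while $\ell$ levels of a complete $s$-ary tree form an $(\ell,s)$-hierarchy. Conversely, a menu consisting of just a fork has no $(2,2)$-hierarchy, because the intersections of one bundle with the others are nested.

Hierarchies also occur without any nesting. In an affine plane of order $s$, any $\ell$ parallel classes of lines form an $(\ell,s)$-hierarchy. The two-level menu has no fork of depth 2 and no $(3,2)$-hierarchy.

## 3 Robust Online Algorithm

Throughout this section, $\mathcal M$ has no fork of depth $h$ and no $(\ell,s)$-hierarchy. Increasing $\ell$ or $s$ preserves this assumption, so we round both up to powers of two. Set $\beta_0=1$ and, for $0\le j<h$,

$$M_j=2^{16}\ell^3\beta_j^{-6},\qquad \varepsilon_j=\frac{(4\ell M_j)^{-\ell-1}}{s},\qquad \beta_{j+1}=\frac{\varepsilon_j\beta_j}{4\ell}.\tag{2}$$

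All these numbers are integer powers of two. Finally, set

$$\beta=\beta_h,\qquad \delta=2^{-2h-2},\qquad \alpha=\delta\beta^{2h}/h.$$

The algorithm rests on two notions. Blocks determine when it buys, and forecasts determine what it buys.

**Misses and Blocks.** Time-slot $t$ is a *miss* if no owned bundle contains $i(t)$ when the demand arrives. Its *weight* is the cheapest way to serve it:

$$\mu(t)=\min\Big\{a(t),\ \min_{S\ni i(t)}C_S\Big\}.$$

For a set $X$ of misses, let $\mu(X)$ be its total weight and let $X[S]=\{t\in X:i(t)\in S\}$. We say that $X$ *lies in* $S$ if $X[S]=X$. Every miss that lies in $S$ weighs at most $C_S$.

For each $j\in\{0,\dots,h-1\}$ and each threshold $\lambda\in\{1,2,4,\dots\}$, the algorithm keeps a *ledger* $(j,\lambda)$ with $\ell$ initially empty layers. A set $B$ of past misses, together with a bundle $R_B$ called its *container*, may be added to a layer as a *block* if:

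- **(B1)** $B$ lies in $R_B$, and $\lambda C_{R_B}\le\mu(B)\le2\lambda C_{R_B}$;
- **(B2)** $B$ is disjoint from the blocks already in that layer;
- **(B3)** $\mu(B\cap B')\le\varepsilon_j\max\{\mu(B),\mu(B')\}$ for every block $B'$ already in that ledger.

Containers serve only for bookkeeping, and a bundle may be the container of several blocks.

**Rank and Forecast.** For a price cap $p$, let $\mathcal M_p=\{S\in\mathcal M:C_S\le p\}$, and suppose that this family is nonempty. A set $\tau$ of items is *feasible* if some bundle of $\mathcal M_p$ contains it.

Every feasible set has *rank at least $0$*. A feasible set $\tau$ has *rank at least $r+1$* if there is a probability distribution $\varphi$ on items such that

- $\varphi(S)\le\delta$ for every $S\in\mathcal M_p$, and
- $\tau\cup\{u\}$ has rank at least $r$ for every $u$ in the support of $\varphi$.

Informally, the rank counts how many more times the demand can surprise the user while staying inside one bundle. The *closure* $\mathrm{cl}_p(\tau)$ is the set of items $u$ for which $\tau\cup\{u\}$ is feasible and has the same rank as $\tau$.

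For a distribution $\nu$ on $\mathcal M_p$, write $\nu[u]=\Pr_{S\sim\nu}[u\in S]$. An *$\alpha$-net* of $\nu$ is a subfamily of $\mathcal M_p$ that covers every item $u$ with $\nu[u]\ge\alpha$.

**Lemma 3.1.** *If $\mathcal M$ has no fork of depth $h$, then:*

1. *Every feasible set has rank in $\{0,\dots,h-1\}$, and adding items does not increase the rank.*
2. *For each feasible $\tau$, some distribution $\nu_{p,\tau}$ on $\mathcal M_p$ has $\nu_{p,\tau}[u]\ge\delta$ for all $u\in\mathrm{cl}_p(\tau)$.*
3. *Every distribution on $\mathcal M_p$ has an $\alpha$-net of size at most $N=O(2^h\alpha^{-1}\log\alpha^{-1})$.*

The proof is in Appendix A. For infeasible $\tau$, let $\nu_{p,\tau}$ be any distribution on $\mathcal M_p$.

Let $B$ be a block of ledger $(j,\lambda)$. Its *forecast* $\nu_{p,B}$ is the average of $\nu_{p,\tau}$, where $\tau$ consists of the items of $h-j$ misses drawn independently from $B$ in proportion to $\mu$. This average is computed exactly, so the algorithm uses no randomness.

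**Algorithm Description.** Algorithm 1 serves each miss as cheaply as possible. Whenever it records a block, it buys nets of the block's forecasts at all price caps near the price of the container. All choices are made by a fixed rule.

> **Algorithm 1: Robust Deterministic Menu Ski-rental (RDMSR)**
>
> For each time-slot $t$ that is a miss:
>
> 1. Serve the demand at cost $\mu(t)$, by renting or by buying a cheapest bundle that contains $i(t)$.
> 2. While some block $B$ can be added to some layer of some ledger:
>    - Add $B$.
>    - For every $p\in\{2^k:k\in\mathbb Z\}$ with $\beta C_{R_B}\le p\le C_{R_B}/\beta$ and $\mathcal M_p\ne\emptyset$, buy an $\alpha$-net of $\nu_{p,B}$ of size at most $N$.

The loop terminates because only finitely many thresholds permit (B1), and the blocks of a layer are nonempty and disjoint.

**Competitive Analysis.**

**Theorem 3.1.** *If $\mathcal M$ has no fork of depth $h$ and no $(\ell,s)$-hierarchy, then for every price vector the CR of RDMSR is at most*

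$$\frac4\beta\Big(1+\frac{4h\ell N}{\beta}\Big)\le s^{\ell^{O(h)}}.$$

*The bound also holds against the fractional offline optimum.*

*Proof sketch.* Appendix B contains the full proof. The purchases cost a constant times the weight of the misses, so it suffices to bound that weight. If it is far above the optimum, then many misses lie in *target* bundles whose prices are far below the weight they contain.

The early misses of a target could form a new block unless i) all $\ell$ layers already use most of them, or ii) they substantially overlap an existing block. If i) is common, we extract a hierarchy. Hence ii) is common, and we repeat the argument inside the overlap with the next ledger.

After $h$ rounds, one target has $h$ blocks whose forecasts all failed to cover its later misses. This forces the rank to drop $h$ times, which is impossible. ∎

## 4 Lower Bounds and the Dichotomy

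We now show that both assumptions of Theorem 3.1 are needed.

**Theorem 4.1.** *For every menu $\mathcal M$:*

1. *If $\mathcal M$ has a fork of depth $h$, then $\mathrm{CR}_{\rm frac}(\mathcal M)\ge h/2$.*
2. *If $\mathcal M$ has an $(\ell,s)$-hierarchy with $s\ge2^{(\ell+1)^2}$, then $\mathrm{CR}_{\rm frac}(\mathcal M)=\Omega((\log\ell)^{1/3})$.*

*Both bounds hold when all amounts are finite, and also when renting is forbidden.*

*Proof sketch.* Appendix C contains the full proof. In a fork, the demand follows a random branch. In a hierarchy, we label the bundles randomly by the nodes of a binary tree and keep the items whose labels form a root-to-leaf path. Since lower layers cut each bundle finely, its remaining items are spread almost evenly over the leaves below its label. We then set prices so that no purchase pays off in expectation during a random traversal of the tree, although in hindsight purchases save most of the rent. ∎

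Together, the two theorems give our main result.

**Theorem 4.2.** *For any class of menus, the following are equivalent.*

1. *$\mathrm{CR}_{\rm det}$ is bounded on the class.*
2. *$\mathrm{CR}_{\rm rand}$ is bounded on the class.*
3. *$\mathrm{CR}_{\rm frac}$ is bounded on the class.*
4. *There are $h,\ell,s$ such that no menu in the class has a fork of depth $h$ or an $(\ell,s)$-hierarchy.*

*Moreover, every menu with $\mathrm{CR}_{\rm frac}(\mathcal M)\le r$ satisfies*

$$\mathrm{CR}_{\rm det}(\mathcal M)\le2^{2^{O(r^4)}}.$$

*All these statements also hold for online weighted set cover.*

*Proof.* Clearly 1 implies 2, and 2 implies 3. Theorem 3.1 shows that 4 implies 1. Suppose that $\mathrm{CR}_{\rm frac}(\mathcal M)\le r$. By Theorem 4.1, condition 4 holds with $h=\lfloor2r\rfloor+1$, some $\ell=2^{O(r^3)}$, and $s=2^{(\ell+1)^2}$. Theorem 3.1 then gives $\log\mathrm{CR}_{\rm det}(\mathcal M)\le\ell^{O(h)}\log s=2^{O(r^4)}$. Both theorems apply when renting is forbidden. ∎

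**Remark 4.1.** At least one exponential is necessary. Laminar menus of depth $d$ have $\mathrm{CR}_{\rm frac}=O(\log d)$ (Buchbinder and Naor 2009), and some have $\mathrm{CR}_{\rm det}=\Omega(d)$ (Meyerson 2005).

The characterization also helps a user who faces two vendors. Here the optimum may split the demand between the vendors in a way that the user learns only in hindsight.

**Corollary 4.3.** *If $\mathcal M_1$ and $\mathcal M_2$ are menus on the same items, each with $\mathrm{CR}_{\rm frac}\le r$, then $\mathrm{CR}_{\rm det}(\mathcal M_1\cup\mathcal M_2)\le2^{2^{O(r^4)}}$.*

The proof is in Appendix D.

## 5 Learning-augmented Online Algorithm

We adopt the prediction model of Zhang et al. (2024), with finite amounts. The user receives a prediction $y$ of the vector $z$ of total demands per item, and the error is $\eta=\|y-z\|_1$. *Consistency* is the ratio when $\eta=0$, and *robustness* is the ratio under arbitrary predictions.

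**Theorem 5.1.** *Suppose that $\mathcal M$ has no fork of depth $h$ and no $(\ell,s)$-hierarchy, and let $c$ be the bound of Theorem 3.1. For all prices and every $\theta\in(0,1]$, some deterministic algorithm has cost at most*

$$\min\big\{(1+\theta)(\mathit{OPT}(\mathbf D)+\eta),\ (1+\theta^{-1})\,c\cdot\mathit{OPT}(\mathbf D)\big\}.$$

*Conversely, on a class that violates condition 4 of Theorem 4.2, even randomized algorithms cannot have robustness bounded over all menus and prices.*

*Proof.* Let Follow the Prediction (FTP) buy an optimal set of bundles for $y$ and rent everything else. The offline optimum depends only on total demands. FTP costs at most $\mathit{OPT}(y)+\sum_k(z_k-y_k)^+$, and $\mathit{OPT}(y)\le\mathit{OPT}(z)+\sum_k(y_k-z_k)^+$. So FTP costs at most $\mathit{OPT}(\mathbf D)+\eta$.

We now use the standard switching technique (see Mahdian, Nazerzadeh, and Saberi 2012). Simulate FTP and RDMSR, and let $F_t$ and $G_t$ be their costs through time-slot $t$. Follow FTP if $\theta F_t\le G_t$, and follow RDMSR otherwise. To follow an algorithm, buy all bundles that it owns and rent if still necessary.

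The total cost is at most $F_{t_1}+G_{t_2}$, where $t_1$ and $t_2$ are the last times at which each algorithm is followed. A term is zero if its algorithm is never followed. Since $G_{t_2}\le\theta F_T$ and $F_{t_1}\le G_T/\theta$, both bounds hold.

For the converse, fixing the prediction turns a robust algorithm into an ordinary competitive one, so Theorem 4.2 applies. ∎

## 6 Conclusion

We characterized the classes of menus whose CR is bounded under all prices. Forks and hierarchies are the only obstructions, and neither randomization nor fractional purchases enlarge these classes.

Three questions remain. The first is whether the double exponential in Theorem 4.2 can be reduced to a single one. The second is to find a practical algorithm, since our constants are very large and we have not bounded the running time. The third concerns fixed prices. Our lower bounds choose the prices, so they do not show that a bounded randomized ratio at one price vector implies a bounded deterministic ratio at that same vector.

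## Appendix A: Preliminary Results

The absence of forks enters the analysis only through Lemma 3.1. The absence of hierarchies enters only through Lemma A.1 below.

*Proof of Lemma 3.1.*

**Part 1.** By induction on $r$, rank at least $r+1$ implies rank at least $r$, and subsets of a set of rank at least $r$ also have rank at least $r$. It remains to rule out that $\emptyset$ has rank at least $h$.

Suppose that it does. We choose random items $u_\sigma$ from the root downward. Let $\tau_\sigma$ be the set of items chosen at the nonempty prefixes of $\sigma$. We maintain that $\tau_\sigma$ has rank at least $h-|\sigma|$. For $|\sigma|<h$, take a distribution $\varphi$ witnessing this rank, and draw $u_{\sigma0}$ and $u_{\sigma1}$ independently from it. For $|\omega|=h$, take a bundle $S_\omega\in\mathcal M_p$ that contains $\tau_\omega$. Each witness and each bundle is selected by a fixed rule from the items on its own path.

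Suppose that $\sigma$ is not a prefix of $\omega$, and condition on all items outside the subtree rooted at $\sigma$. Then $S_\omega$ is determined, while $u_\sigma$ still follows the witness distribution of its parent. Thus $\Pr[u_\sigma\in S_\omega]\le\delta$. There are fewer than $2^{2h+1}$ such pairs, so with probability at least $1/2$ none of these events occurs. This gives a fork of depth $h$, a contradiction.

**Part 2.** We may assume that $\mathrm{cl}_p(\tau)\neq\emptyset$. Every distribution $\varphi$ on $\mathrm{cl}_p(\tau)$ has $\varphi(S)>\delta$ for some $S\in\mathcal M_p$, since otherwise it would witness a larger rank for $\tau$. The minimax theorem gives $\nu_{p,\tau}$.

**Part 3.** We use the ε-net theorem (Haussler and Welzl 1987; Blumer et al. 1989). For $\alpha\le1/2$ and any distribution on a finite range space of VC-dimension at most $d$, it provides $O(d\alpha^{-1}\log\alpha^{-1})$ points that meet every range of measure at least $\alpha$.

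Take the bundles of $\mathcal M_p$ as points and the families $\{S:u\in S\}$ as ranges. If $2^h$ bundles were shattered, we could index them by $\{0,1\}^h$ and find, for each $\sigma$, an item lying in exactly those whose index extends $\sigma$. That would be a fork. So the VC-dimension is less than $2^h$. ∎

Call a miss *saturated* in a ledger if it belongs to a block in each of the $\ell$ layers.

**Lemma A.1.** *Let $X$ be a nonempty set of misses that are saturated in ledger $(j,\lambda)$. Suppose that, summing over all blocks of that ledger,*

$$\sum_B\mu(B)\le M_j\,\mu(X)\qquad\text{and}\qquad\sum_B\mu(X[R_B])\le M_j\,\mu(X).$$

*Then $\mathcal M$ has an $(\ell,s)$-hierarchy.*

*Proof.* Write $M=M_j$ and $\gamma=(4\ell M)^{-\ell}/(4M)$. By (2), $\varepsilon_j\le\gamma/s$.

**Step 1): Order the layers.** For a miss $t$, count the blocks whose containers include $i(t)$. By the second assumption and Markov's inequality, the misses of $X$ with count at most $2M$ weigh at least $\mu(X)/2$.

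Each of these misses orders the layers by the weights of its own $\ell$ blocks, with ties broken by index. Some order is shared by a set $X'$ of weight at least $\mu(X)/(2\,\ell!)$. Renumber the layers so that, for every $t\in X'$, the weights of its blocks are nondecreasing from layer 1 to layer $\ell$.

**Step 2): Remove unwanted containments.** Keep each block independently with probability $1/(4M)$. A miss $t\in X'$ *survives* if the kept blocks whose containers include $i(t)$ are exactly its own $\ell$ blocks. At most $2M$ other blocks must be avoided, so $t$ survives with probability at least $(4M)^{-\ell}/2$. Fix an outcome in which the set $Y$ of survivors satisfies

$$\mu(Y)\ge\frac{\mu(X)}{4\,\ell!\,(4M)^\ell}\ge\gamma M\mu(X).$$

**Step 3): Remove depleted blocks.** While some block $B$ has $0<\mu(Y\cap B)<\gamma\mu(B)$, delete its misses from $Y$. Each block causes at most one deletion. The deleted weight is therefore less than $\gamma\sum_B\mu(B)\le\gamma M\mu(X)$, and $Y$ remains nonempty.

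**Step 4): Read off the hierarchy.** Let $E=\{i(t):t\in Y\}$, and give each item the total weight of its misses in $Y$. Let $\mathcal H_k$ consist of the containers of the layer-$k$ blocks that meet $Y$. All these blocks were kept.

For $t\in Y$ and a kept block $B$, we have $i(t)\in R_B$ if and only if $t\in B$. This proves condition 1 of Definition 2.2 and shows that $w(R_B)=\mu(Y\cap B)$.

Now let $B'$ be in a lower layer than $B$, with $Y\cap B\cap B'\ne\emptyset$. Step 1) gives $\mu(B')\le\mu(B)$. By (B3) and Step 3),

$$w(R_B\cap R_{B'})\le\mu(B\cap B')\le\varepsilon_j\mu(B)\le\frac{\varepsilon_j}{\gamma}\,w(R_B)\le\frac{w(R_B)}s.$$

This is condition 2. ∎

## Appendix B: Proof of Theorem 3.1

Fix the prices and a demand sequence. Let $W$ be the total weight of the misses of RDMSR.

A *$\lambda$-packing* is a collection of pairs $(A,S)$ in which the sets $A$ are pairwise disjoint sets of misses, $A$ lies in $S$, and $\mu(A)\ge\lambda C_S$. Bundles may repeat. Let $Q(\lambda)\le W$ be the largest total weight of a $\lambda$-packing. We use two facts.

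- **(F1)** Each layer of a ledger with threshold $\lambda$ is a $\lambda$-packing.
- **(F2)** If a set $X$ of misses is disjoint from a maximum $\lambda$-packing, then $\mu(X[S])<\lambda C_S$ for every $S$. Otherwise we could add $(X[S],S)$ to the packing.

The main claim is that

$$\lambda\,Q(\lambda)\le W/\beta\qquad\text{for all }\lambda\in\{1,2,4,\dots\}.\tag{3}$$

**Step 1): The theorem follows from (3).** Let $X$ be the set of misses outside a maximum $(2/\beta)$-packing. By (3), $\mu(X)\ge W/2$. By (F2), $C_S\ge\frac\beta2\mu(X[S])$ for every $S$. Also, $a(t)\ge\frac\beta2\mu(t)$ for every miss. Substituting into (1), any offline solution, even a fractional one, costs at least

$$\frac\beta2\sum_{t\in X}\mu(t)\Big[\sum_{S\ni i(t)}x_S(t)+\Big(1-\sum_{S\ni i(t)}x_S(t)\Big)^+\Big]\ge\frac{\beta W}4.$$

RDMSR pays $W$ to serve the misses. The nets of a block $B$ cost at most $\sum_pNp\le2NC_{R_B}/\beta$. The container prices in one layer with threshold $\lambda$ sum to at most $W/\lambda$, so all container prices sum to at most $2h\ell W$. The total cost is thus at most $(1+4h\ell N/\beta)W$, which gives the stated ratio.

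Finally, (2) gives $\log\beta_{j+1}^{-1}=(6\ell+7)\log\beta_j^{-1}+O(\ell\log\ell+\log s)$. Hence $\log\beta^{-1}\le\ell^{O(h)}\log s$, and the ratio is $\beta^{-O(h)}\le s^{\ell^{O(h)}}$.

**Step 2): If (3) fails, some bundle is tracked through $h$ ledgers.** Since $Q(\lambda)=0$ for large $\lambda$, some $\lambda^*\in\{1,2,4,\dots\}$ maximizes $\lambda Q(\lambda)$. Put $q=Q(\lambda^*)$. If (3) fails, then $q>0$ and $\lambda^*>1/\beta$. By maximality,

$$Q(\lambda)\le q\lambda^*/\lambda\qquad\text{for all }\lambda\in\{1,2,4,\dots\}.\tag{4}$$

For $j=0,\dots,h$, we construct a collection of *targets* $(A_j,S)$. Within a collection the sets $A_j$ are disjoint, each $A_j$ lies in its bundle $S$, and

$$\mu(A_j)\ge\beta_j\lambda^*C_S,\qquad\sum_{\text{targets}}C_S\ge\frac{2^{-j}q}{3\lambda^*}.\tag{5}$$

For $j=0$, take a maximum $\lambda^*$-packing. Each miss lying in $S$ weighs at most $C_S\le\lambda^*C_S$. So each pair can be split greedily into pairs of weight between $\lambda^*C_S$ and $3\lambda^*C_S$. These pairs satisfy (5).

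Now suppose that (5) holds for some $j<h$. Let

$$\lambda=\beta_j\lambda^*/(4\ell).$$

This is a power of two, and $\lambda\ge1$ because $\lambda^*>1/\beta\ge1/\beta_{j+1}$. Every target has $\mu(A_j)\ge4\ell\lambda C_S$.

Order $A_j$ by time. Let $A_j^-$ be its shortest initial segment of weight at least $2\ell\lambda C_S$, and let $A_j^+$ be the rest. Since $\mu(A_j^-)\le(2\ell\lambda+1)C_S$, we have

$$\mu(A_j^+)\ge\ell\lambda C_S=\beta_j\lambda^*C_S/4.\tag{6}$$

Consider ledger $(j,\lambda)$ just before the first miss of $A_j^+$ arrives. All of $A_j^-$ has arrived, and no further block can be added. There are two cases for the target.

**Case A):** In every layer, the misses of $A_j^-$ outside that layer's blocks weigh less than $\lambda C_S$. Then $A_j^-$ contains saturated misses of total weight at least $\ell\lambda C_S$.

**Case B):** In some layer, the misses of $A_j^-$ outside that layer's blocks weigh at least $\lambda C_S$. Choose a set $P$ of these misses with $\lambda C_S\le\mu(P)\le2\lambda C_S$. With container $S$, it satisfies (B1) and (B2), so it must violate (B3). Hence some existing block $B_j$ of the ledger has

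$$\mu(P\cap B_j)>\varepsilon_j\max\{\mu(P),\mu(B_j)\}.$$

Put $A_{j+1}=P\cap B_j$. Then $\mu(A_{j+1})>\varepsilon_j\lambda C_S=\beta_{j+1}\lambda^*C_S$, and

$$\varepsilon_j\lambda C_S<\mu(B_j)<2\lambda C_S/\varepsilon_j.\tag{7}$$

We claim that the targets in Case A) account for less than half of the total price. Suppose not. By (5) and $\beta_j\le2^{-j}$, the misses saturated in this ledger at the end of the sequence weigh at least

$$\ell\lambda\cdot\frac{2^{-j-1}q}{3\lambda^*}=\frac{\beta_j2^{-j}q}{24}\ge\frac{\beta_j^2q}{24}.$$

Let $\Lambda=64\lambda^*/\beta_j^2$, and let $X$ be the set of saturated misses outside a maximum $\Lambda$-packing. By (4), $Q(\Lambda)\le\beta_j^2q/64$, and so $\mu(X)\ge\beta_j^2q/64>0$. By (F1) and (4), the blocks of the ledger satisfy

$$\sum_B\mu(B)\le\ell\,Q(\lambda)\le\frac{4\ell^2q}{\beta_j}\le256\,\ell^2\beta_j^{-3}\mu(X)\le M_j\mu(X).$$

By (F2), (B1), and $\Lambda/\lambda=256\,\ell\beta_j^{-3}$, they also satisfy

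$$\sum_B\mu(X[R_B])\le\Lambda\sum_BC_{R_B}\le\frac\Lambda\lambda\sum_B\mu(B)\le2^{16}\ell^3\beta_j^{-6}\mu(X)=M_j\mu(X).$$

Lemma A.1 now gives an $(\ell,s)$-hierarchy, a contradiction. This proves the claim. The pairs $(A_{j+1},S)$ from Case B) therefore satisfy (5) for $j+1$.

**Step 3): A forecast covers a later miss.** By (5), at least one target reaches $j=h$. We obtain a bundle $S$, sets $A_0\supseteq\dots\supseteq A_h$ lying in $S$, and blocks $B_0,\dots,B_{h-1}$. For each $j<h$, the block $B_j$ contains $A_{j+1}$ and was added before any miss of $A_j^+$ arrived.

Let $p$ be the power of two with $C_S\le p<2C_S$. By (7) and (B1), the container $R$ of $B_j$ satisfies

$$\varepsilon_jC_R/2<p<4C_R/\varepsilon_j.$$

Since $\varepsilon_j\ge8\beta$, RDMSR bought an $\alpha$-net of $\nu_{p,B_j}$ when it added $B_j$.

Put $A_h^+=A_h$. By (5) and (6), $\mu(A_k^+)\ge\beta\lambda^*C_S$ for all $k\le h$. By (7), $\mu(B_j)\le\lambda^*C_S/\beta$. Thus

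$$A_k^+\subseteq B_j\quad\text{and}\quad\mu(A_k^+)\ge\beta^2\mu(B_j)\qquad\text{whenever }k>j.\tag{8}$$

For $k=0,\dots,h$, draw $t_k$ from $A_k^+$ in proportion to $\mu$, independently. Let $\tau_j=\{i(t_k):k>j\}$. The $h+1$ sets

$$\tau_{h-1}\subseteq\tau_{h-2}\subseteq\dots\subseteq\tau_{-1}$$

are contained in $S\in\mathcal M_p$, so they are feasible. Their ranks are nonincreasing along the chain and lie in $\{0,\dots,h-1\}$. Two consecutive ranks are therefore equal. That is, every outcome has $i(t_j)\in\mathrm{cl}_p(\tau_j)$ for some $j\in\{0,\dots,h-1\}$.

Fix a $j$ for which this event has probability at least $1/h$. Since $t_j$ is independent of $\tau_j$, there is a fixed miss $t\in A_j^+$ with

$$\Pr\big[i(t)\in\mathrm{cl}_p(\tau_j)\big]\ge1/h.$$

The forecast of $B_j$ draws $h-j$ misses from $B_j$ itself. By (8), it gives each tuple $(t_{j+1},\dots,t_h)$ at least $\beta^{2h}$ times the probability that the tuple has above. Part 2 of Lemma 3.1 then yields

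$$\nu_{p,B_j}[i(t)]\ge\delta\beta^{2h}/h=\alpha.$$

So the net bought for $B_j$ covers $i(t)$. That net was bought before time-slot $t$, which contradicts the fact that $t$ is a miss. This proves (3) and the theorem. ∎

## Appendix C: Proof of Theorem 4.1

We begin with a condition under which buying does not help an online algorithm.

**Lemma C.1.** *Consider a finitely supported distribution on demand sequences with finite amounts. Suppose that, for every bundle $S$ and every history through the arrival of a demand $t$,*

$$\mathbb E\Big[\sum_{t'\ge t:\ i(t')\in S}a(t')\ \Big|\ \text{history}\Big]\le C_S.$$

*Then every fractional online algorithm has expected cost at least $\mathbb E\sum_ta(t)$.*

*Proof.* Dropping the positive part in (1) shows that the cost is at least

$$\sum_ta(t)+\sum_S\sum_t\big(x_S(t)-x_S(t-1)\big)\Big(C_S-\sum_{t'\ge t:\ i(t')\in S}a(t')\Big).$$

Each increment is nonnegative and determined by the history. So each term of the double sum has nonnegative expectation. ∎

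In both constructions below, the amount of a demand is determined by its item, and our offline solution rents nothing. The bounds therefore also hold when renting is forbidden.

**Forks.** Give each $S_\omega$ price 2, and give every other bundle price $h$. Choose $\omega$ uniformly. Demand the items at its $h$ nonempty prefixes in order of length, each with amount 1.

Given the first $t$ demands, any fixed bundle of the fork contains the item of demand $t+k$ with probability at most $2^{-k}$. So Lemma C.1 applies, and the expected online cost is at least $h$. Buying $S_\omega$ costs 2.

**Hierarchies.** Put $n=\ell-1$ and $m=3/2$, and number the layers $0,\dots,n$. Discard from the layers all bundles that avoid $E$. By condition 2 of Definition 2.2, no bundle is then in two layers. Scale the weights so that $w(E)=2^{n(n+1)/2}$.

**Step 1): Label the bundles.** Take a complete binary tree of height $n$. Label each $S\in\mathcal H_k$ independently with a uniformly random node of height $k$. For a leaf $\omega$, let $E_\omega$ be the set of items of $E$ whose $n+1$ bundles are labeled by $\omega$ and its ancestors. These sets are disjoint. Each item belongs to $E_\omega$ with probability $2^{-n(n+1)/2}$, so $\mathbb E\,w(E_\omega)=1$.

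Let $b_S=\max_\omega w(S\cap E_\omega)$. We show that every node $v$ satisfies

$$\mathbb E\sum_{S\text{ labeled }v}b_S\le2.\tag{9}$$

Let $v$ have height $k$. For $S\in\mathcal H_k$ and a leaf $\omega$ below $v$, put $Y_{S,\omega}=w(S\cap E_\omega)$. This is zero unless $S$ is labeled $v$. So the sum in (9) equals $\sum_{S\in\mathcal H_k}\max_{\omega\text{ below }v}Y_{S,\omega}$.

Condition on the labels in layers $k,\dots,n$. The conditional mean $\bar Y_S$ of $Y_{S,\omega}$ is the same for all $\omega$ below $v$. Two items join $E_\omega$ independently unless they share a bundle in a lower layer. The conditional variance of $Y_{S,\omega}$ is therefore at most

$$\sum_{j<k}\sum_{S'\in\mathcal H_j}w(S\cap S')^2\le\frac{n\,w(S)^2}{s}.$$

Summing the expected deviations over the leaves gives

$$\mathbb E\max_{\omega\text{ below }v} Y_{S,\omega}\le\mathbb E\bar Y_S+2^n\sqrt{n/s}\;w(S).$$

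Now sum over $S\in\mathcal H_k$. The first terms add up to $\mathbb E\,w(E_\omega)=1$. The second terms add up to $2^{n+n(n+1)/2}\sqrt{n/s}$, which is at most 1 because $s\ge2^{(n+2)^2}$. This proves (9).

**Step 2): Choose prices and demands.** Fix the labels. Give each $S\in\mathcal H_k$ with $b_S>0$ the price $m^kb_S$. Give every other bundle of the menu the price $w(E)$.

Traverse the tree from the root. A visited internal node first visits its left child. After finishing that subtree, it flips a fair coin to decide whether to visit its right child. A visited leaf $\omega$ demands each item $u\in E_\omega$ with amount $w(u)$. A visit to a node of height $k$ leads to $m^k$ visited leaves in expectation.

We check the condition of Lemma C.1. Let $S$ have $b_S>0$ and a label $v$ of height $k$. It receives demand only at leaves below $v$, and at most $b_S$ at each. Condition on the coins flipped so far. If the traversal is currently below $v$, the expected number of current and future visited leaves below $v$ is at most

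$$1+\tfrac12\sum_{j<k}m^j=m^k.$$

If the traversal is elsewhere, this number is also at most $m^k$. So the expected remaining demand in $S$ is at most its price. Every other bundle costs at least the entire demand.

Hence, for every labeling, the expected online cost is at least the expected total demand. Averaged over the labels, the expected total demand is $m^n$.

**Step 3): Bound the offline cost.** Assign cost $m^k$ to each node of height $k$. Let $m^nZ_n$ be the least cost of a set of nodes whose subtrees contain all visited leaves. Then $0<Z_n\le1$. Put $g_n=\mathbb EZ_n$.

An optimal set of nodes can be chosen independently of the labels. For each chosen node $v$, buy all bundles labeled $v$ that have $b_S>0$. This covers every demand. By (9), its expected cost over labels and traversals is at most $2m^ng_n$. With Step 2), we obtain

$$\mathrm{CR}_{\rm frac}(\mathcal M)\ge\frac1{2g_n}.\tag{10}$$

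It remains to bound $g_n$. Consider a tree of height $k+d$, and toss all its coins in advance. Its $2^d$ nodes of height $k$ carry independent copies of $Z_k$, and these are independent of which of those nodes are visited. Let $V$ be $m^{-d}$ times the sum of the copies at visited nodes. Then

$$Z_{k+d}\le\min\{1,V\},\qquad\mathbb EV=g_k.$$

In particular, $g_k$ is nonincreasing in $k$.

Put $g=g_n$ and $d=\lceil\log_{4/3}(4/g)\rceil$, and suppose that $k+d\le n$. All $2^d$ nodes are visited with probability $2^{1-2^d}$. The average of their copies lies in $[0,1]$ and has mean at least $g$, so it is at least $g/2$ with probability at least $g/2$. When both events occur, $V\ge(4/3)^dg/2\ge2$. Therefore

$$g_{k+d}\le g_k-g\,2^{-2^d}.$$

Iterating gives $\lfloor n/d\rfloor\,g\,2^{-2^d}\le1$. Since $2^d\le2(4/g)^3$, it follows that $\log\ell=O(g^{-3})$. Together with (10), this proves the theorem. ∎

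## Appendix D: Proof of Corollary 4.3

Choose $h,\ell,s$ from $r$ as in the proof of Theorem 4.2, so that neither menu has a fork of depth $h$ or an $(\ell,s)$-hierarchy. Color each bundle of the union by a menu that contains it. We show that the union has no fork of depth $2h$ and no $(2\ell,\,s\ell4^\ell)$-hierarchy. Theorem 3.1 then gives the bound.

**Forks.** Define the *branching number* of a set of leaves of a binary tree as the largest depth of a subdivided complete binary subtree whose leaves are in the set. The empty set has branching number $-1$.

If the leaves of a complete binary tree of depth $d$ are colored with two colors, the two branching numbers sum to at least $d-1$. This is clear for $d=0$. For the induction step, compare the pairs of branching numbers in the two subtrees of the root. If the pairs differ, their coordinatewise maximum has sum at least $d-1$. If they agree, the root raises the number of a nonempty color by one.

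For $d=2h$, one color thus has branching number at least $h$. The bundles at the leaves of its subtree, together with the items at the children of its branching nodes, form a fork of depth $h$ in one menu. This is a contradiction.

**Hierarchies.** In a $(2\ell,\,s\ell4^\ell)$-hierarchy, each item has $\ell$ layers in which its bundles share a color. There are $2\binom{2\ell}{\ell}\le4^\ell$ choices of these layers and this color. So some choice is shared by a set $E'$ of weight at least $4^{-\ell}w(E)$. Keep only those $\ell$ layers.

While some bundle $S$ in them has $0<w(S\cap E')<w(S)/(\ell4^\ell)$, delete its items from $E'$. The deleted weight is less than $4^{-\ell}w(E)$, so $E'$ remains nonempty. Every bundle $S$ that still meets $E'$ has the chosen color. For each $S'$ in a lower layer,

$$w(S\cap S'\cap E')\le\frac{w(S)}{s\ell4^\ell}\le\frac{w(S\cap E')}s.$$

These bundles form an $(\ell,s)$-hierarchy on $E'$ in one menu, again a contradiction. ∎
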